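# The Memory Cost of Extending Tree Mixtures beyond Edge-Based Prunings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pereira and Singer (1999) showed that competing online with all edge-based prunings of a template tree takes essentially no more space than competing with node-based prunings. We ask how much further the class can be enlarged, with arbitrary node predictors. A *selection* keeps any set of nodes that contains the root, and predicts with the deepest kept node on the instance's path. On some trees with $N$ nodes and depth $D$, deterministic algorithms need $\Omega(ND)$ bits to have sublinear regret against selections. Under the logarithmic loss, randomized algorithms also need nearly $ND$ bits to come within polylogarithmic factors of regret $k\ln N$ against $k$-node selections. For bounded losses and an input fixed in advance, however, this barrier disappears. We give a randomized algorithm with $N\,\mathrm{polylog}(NT)$ bits whose regret over $T$ rounds is, with high probability, $\sqrt{kT}\,\mathrm{polylog}(NT)$ against every $k$-node selection. The barrier returns if each leaf may choose its ancestor freely.

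**Keywords:** mixture models, decision and prediction trees, on-line learning, space complexity, lower bounds

## 1. Introduction

A mixture of all node-based prunings of a template tree can be maintained with a few numbers per node (Willems, Shtarkov, & Tjalkens, 1995; Helmbold & Schapire, 1997). Pereira and Singer (1999) extended this, at similar cost, to the larger class of edge-based prunings. Their purpose was to discard poor node predictors without losing good ones.

An edge-based pruning does this only in part. It can drop a node and keep its siblings, but it cannot drop a node and keep its descendants. Allowing edges to be contracted as well as deleted removes the restriction. We call the resulting models *selections*. They are exactly the rules that rank the nodes and follow the best-ranked node on the path, which is a standard benchmark for sleeping experts (Kleinberg, Niculescu-Mizil, & Sharma, 2010).

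Statistically, the extension is free. For both classes, a mixture has regret $O(k\log N)$ against $k$-node models under the logarithmic loss, and $\tilde O(\sqrt{kT})$ under bounded losses. Throughout, a tilde hides factors polynomial in $\log(NT)$. Table 1 shows the memory needed to attain these regrets up to such factors. Its first row follows from the work of Pereira and Singer, and its second row is proved here.

*Table 1.* Bits of memory, in the worst case over trees with at most $N$ nodes and depth $D$, for $2\log_2N\le D\le N/2$ and $T$ of order $N^2$. Node predictors are arbitrary, and the input is fixed in advance.

| Class | Deterministic, either loss | Randomized, logarithmic loss | Randomized, bounded loss |
|---|---|---|---|
| Edge-based prunings | $\tilde O(N)$ | $\tilde O(N)$ | $\tilde O(N)$ |
| Selections | $\tilde\Theta(ND)$ | $\tilde\Theta(ND)$ | $\tilde O(N)$ |

The lower bounds apply to all algorithms, whether or not they maintain a mixture, and use no complexity assumption. The last entry is the unexpected one. The losses of the selections depend on about $ND$ independent quantities, yet the algorithm stores only $\tilde O(N)$ bits.

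The closest earlier work concerns $n$ unstructured experts. Srinivas, Woodruff, Xu, and Zhou (2022) proved memory lower bounds for randomized algorithms, and Woodruff, Zhang, and Zhou (2023) did so for deterministic ones. Applied to a path of the tree, these give at most $\Omega(D)$ bits. Improving on Peng and Zhang (2023), Peng and Rubinstein (2023) obtained regret $\tilde O(\sqrt{nT})$ with polylogarithmic memory. One copy of their algorithm per leaf uses $\tilde O(N)$ bits but guarantees only regret $\tilde O(\sqrt{NDT})$. The factor $\sqrt D$ cannot be avoided by a leaf working alone with so little memory. We remove it by letting different parts of the tree vote on which predictors deserve attention.

We first prove the lower bounds. We then describe the voting algorithm and apply it to trees. We end with the questions that remain open.

## 2. Preliminaries

Fix a template tree of depth $D$ with $N\ge2$ nodes, of which $m$ are leaves and $h$ are internal. Let $\Lambda$ be the sum of the depths of the leaves. It counts the pairs consisting of an internal node and a leaf below it, so $N-1\le\Lambda\le ND$. A *broom* is a path of $h$ nodes, starting at the root, whose last node has $m$ leaf children. For a broom, $\Lambda=hm$.

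We identify each instance with the leaf it reaches. An instance that stops at an internal node can be sent to an added leaf that copies that node. As with decision trees, any sequence of leaves may occur. Each of $T$ rounds begins with a leaf $x^t$ and continues in one of two ways.

- In the *bounded game*, the algorithm chooses a distribution over the nodes on the path to $x^t$. It then sees a loss in $[0,1]$ for each of these nodes and suffers their weighted average.
- In the *logarithmic game*, each node on the path offers a distribution over outcomes $\pm1$. The algorithm sees these and announces its own. Everyone then suffers minus the natural logarithm of the probability given to the outcome.

A *selection* is a set $S$ of nodes that contains the root. On leaf $x$ it follows $S(x)$, the deepest node of $S$ on the path to $x$. Edge-based prunings are exactly the selections closed under taking ancestors. More generally, an *ancestor rule* assigns to each leaf an arbitrary node on its path. The *regret* against a rule is the algorithm's total loss minus that of the rule.

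An algorithm *uses $M$ bits* if it carries at most $M$ bits from one round to the next. It knows the tree, $T$, and the round number. The input is fixed before any coins are tossed. In the lower bounds, computation is unlimited and the coins may be stored for free. The Appendix shows that $\tilde O(\Lambda)$ bits suffice for the deterministic mixture of all selections.

## 3. Lower bounds on memory

All our hard inputs have the same form. Some internal nodes are *active*, and all other nodes are *neutral*. A *block* visits each leaf once, in a fixed order. It is specified by an outcome $y_x$ for each leaf $x$, and a sign $X_{ix}$ for each active node $i$ above $x$.

In the bounded game, an active node has loss $(1-X_{ix})/2$ and a neutral node has loss $1/2$. In the logarithmic game, an active node gives probability $3/4$ to the outcome $X_{ix}y_x$, and a neutral node predicts $1/2$.

The *gain* of a strategy is the neutral loss minus its own loss. Over one or more uniformly random blocks, the gain $G$ of any algorithm satisfies

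$$\mathbb E\,G=0\quad\text{(bounded game)},\qquad \mathbb E\,e^{G}=1\quad\text{(logarithmic game)}.\tag{1}$$

The second identity holds because each outcome is independent of the predictions offered for it.

**Theorem 1.** *Consider either game on any template tree, and let $T$ be a multiple of $m$. Every deterministic algorithm using $M\le\Lambda/100-\log_2(100m)$ bits has, on some input, regret at least*
$$\frac{\Lambda}{hm}\cdot\frac T{10}$$
*against some selection. On a broom this regret is $T/10$.*

**Proof:** Make all internal nodes active. From any state, the algorithm gains at most $1/50$ on at least a fraction $1/(100m)$ of the blocks. In the bounded game this follows from (1) and $G\ge-m/2$. In the logarithmic game, Markov's inequality gives the fraction $1-e^{-1/50}\ge1/100$.

Among these blocks, keep those that lead to the most common next state. Starting from the initial state and repeating, we obtain sets $\mathcal X_1,\dots,\mathcal X_{T/m}$ of blocks, each of density at least
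$$2^{-M}/(100m)\ge e^{-\Lambda/100}.$$
On every input in $\mathcal X_1\times\dots\times\mathcal X_{T/m}$, the algorithm gains at most $1/50$ per block.

Let $m_i$ be the number of leaves below the internal node $i$, so that $\sum_im_i=\Lambda$. Let $\mathcal X_{b,i}\subseteq\{\pm1\}^{m_i}$ be the projection of $\mathcal X_b$ on the signs of node $i$, and write its density as $e^{-a_{b,i}}$. A set is contained in the product of its projections, so $\sum_ia_{b,i}\le\Lambda/100$.

For uniform $z\in\{\pm1\}^{m_i}$, let $\delta_{b,i}(z)$ be the Hamming distance from $z$ to $\mathcal X_{b,i}$. The bounded-differences inequality gives
$$e^{-a_{b,i}}=\Pr[\delta_{b,i}=0]\le\exp\!\big(-2(\mathbb E\,\delta_{b,i})^2/m_i\big).$$
By the Cauchy–Schwarz inequality,
$$\sum_i\mathbb E\,\delta_{b,i}\le\sum_i\sqrt{m_ia_{b,i}/2}\le\Lambda/\sqrt{200}.$$

Given $i$ and $z$, choose from each $\mathcal X_b$ a block whose signs at node $i$ are closest to $z$. Let $S$ consist of the root, the node $i$, and all leaves except those $x$ below $i$ with $z_x=+1$. Then $S$ follows $i$ on the excepted leaves and is neutral elsewhere.

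In either game, following a positive sign gains at least $0.4$, and following a negative sign loses at most $0.7$. In block $b$, therefore, $S$ gains at least
$$0.4\,|\{x:z_x=+1\}|-1.1\,\delta_{b,i}(z).$$
Averaged over uniform $i$ and $z$, this is at least $(0.2-1.1/\sqrt{200})\Lambda/h\ge0.12\,\Lambda/h$. Some pair $(i,z)$ attains at least the average total gain over the blocks. Since $\Lambda\ge h$, the algorithm gains at most $0.02\,\Lambda/h$ per block, and the theorem follows. □

For randomized algorithms we adapt the hide-and-seek method of Shamir (2014), which rests on the following inequality. Divergence and information are measured in nats.

**Lemma 1.** *Let $\mu$ be a finitely valued function of a sign $X$ and of variables independent of $X$. Let $P_0$ be its law when $X$ is uniform, and $P_1$ its law when $\mathbb EX=\rho\in[0,1/2]$. Then $\mathrm{KL}(P_0\|P_1)\le2\rho^2I(X;\mu)$, where the information is computed for uniform $X$.*

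**Proof:** For uniform $X$, put $\xi=\mathbb E[X\mid\mu]$. Then $P_1(\mu)=(1+\rho\xi)P_0(\mu)$ and $\mathbb E\xi=0$. Since $-\ln(1+u)\le-u+u^2$ for $u\ge-1/2$, the divergence is at most $\rho^2\mathbb E\xi^2$. Pinsker's inequality gives $I(X;\mu)\ge\mathbb E\xi^2/2$. □

In the next two proofs we fix the algorithm's coins and bound its expected regret on a random input. Averaging over the coins then yields one fixed input with the stated expected regret.

**Theorem 2.** *Let the template be a path of $d$ nodes followed by a complete binary tree with $m\ge2$ leaves. In the logarithmic game, every randomized algorithm using $M$ bits has, on some input, expected regret*
$$\Omega\!\left(\min\Big\{\frac Tm,\ \frac{dm}{M+\log(dm)}\Big\}\right)-O(1)$$
*against a selection with at most $2+\log_2m$ nodes.*

**Proof:** Make only the $d$ path nodes active. For each of the $n=dm$ pairs $a=(i,x)$, let $S_a$ consist of the root, the node $i$, and the $\log_2m$ siblings of the nodes leading to $x$ in the binary tree. It follows $i$ on $x$ and is neutral elsewhere.

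Put $H=M+\ln(3n^3)$ and $B=\lfloor\min\{T/m,\ n/(25H)\}\rfloor$. We use $B$ independent blocks. In any remaining rounds, all nodes are neutral and the outcomes are fair, so those rounds contribute nonnegative expected regret. We may assume $B\ge1$. Under $P_0$ the blocks are uniform. Under $P_a$ the only change is that $X_a$ has mean $1/2$ in each block. The input is drawn from $P_a$ for uniform $a$.

Let $G_b\le m$ be the algorithm's gain in block $b$. Obtain $G'_b$ by rounding it up to a multiple of $1/B$, and raising it to $-Bm$ if it is smaller. Let the message $\mu_b$ consist of $G'_b$ and the state after block $b$. There are at most $3B^2m2^M\le e^H$ possible messages.

Under $P_0$, given the earlier messages, the signs of block $b$ are independent. Their mutual informations with $\mu_b$ therefore sum to at most $H$. Lemma 1 and the chain rule give, for the laws of $(\mu_1,\dots,\mu_B)$,
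$$\frac1n\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{BH}{2n}\le\frac1{50}.$$
By Pinsker's inequality, the average total variation distance is at most $0.1$.

If $\sum_bG'_b>4$, then no term was raised to $-Bm$, and so $\sum_bG_b>3$. By (1), this has probability at most $e^{-3}<0.05$ under $P_0$. Since $G_b\le G'_b$, the algorithm gains more than $4$ on our input with probability at most $0.15$.

Under $P_a$, the gains of $S_a$ in different blocks are independent. Each has mean $\frac34\ln\frac32-\frac14\ln2>\frac18$ and variance less than $\frac14$. By Chebyshev's inequality, their sum is at least $B/8-\sqrt B$ with probability at least $3/4$. The regret $R$ over the blocks is thus at least $B/8-\sqrt B-4$ with probability at least $0.6$.

Finally, $S_a$ predicts with the true conditional probabilities under $P_a$. Hence $\mathbb Ee^{-R}=1$, and the negative part of $R$ has expectation at most $1$. Therefore $\mathbb ER\ge\Omega(B)-O(1)$. □

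For $d\ge\log_2m$, $d=O(m)$ and $T$ of order $N^2$, Theorem 2 shows that regret $\tilde O(|S|)$ requires $\tilde\Omega(ND)$ bits.

In the bounded game, the method gives a lower bound for the still larger class of ancestor rules. We combine it with a direct-sum argument in the style of Bar-Yossef, Jayram, Kumar, and Sivakumar (2004).

**Theorem 3.** *Consider the bounded game on a broom with $h\ge2$, and let $T$ be a multiple of $m$. Every randomized algorithm using $M\ge1$ bits has, on some input, expected regret*
$$\Omega\Big(\min\big\{T,\ \sqrt{mT\cdot hm/M}\big\}\Big)$$
*against some ancestor rule.*

**Proof:** Make all internal nodes active, and number them $1,\dots,h$. Put $B=T/m$ and $\rho=\min\{1/2,\sqrt{hm/(32BM)}\}$. Independently for each leaf $x$, let $\nu_x$ be $0$ with probability $1/2$, and otherwise a uniform active node. Given $\nu$, all signs are independent. The sign $X_{ix}$ has mean $\rho$ if $i=\nu_x$, and mean $0$ otherwise. The competing rule follows $\nu_x$ on $x$, and is neutral if $\nu_x=0$.

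Let $\mu_b$ be the state after block $b$. Consider the divergence between the laws of $(\mu_1,\dots,\mu_B)$ under $\nu_x=0$ and under $\nu_x=i$, with the other coordinates $\nu_{-x}$ fixed. Let $\kappa_x$ be its average over $i$ and $\nu_{-x}$. By Lemma 1,
$$\kappa_x\le\frac{2\rho^2}h\sum_{b,i}I(X^b_{ix};\mu_b\mid\mu_{<b},\nu_{-x},\nu_x=0)\le\frac{4\rho^2}h\sum_{b,i}I(X^b_{ix};\mu_b\mid\mu_{<b},\nu).$$
The signs of block $b$ are independent given $\mu_{<b}$ and $\nu$. So the average of $\kappa_x$ over $x$ is at most $4\rho^2BM/(hm)\le1/8$, and the average total variation distance is at most $1/4$.

The allocation at $x$ in block $b$ depends only on $\mu_{b-1}$ and on that block's signs at other leaves. Given $\nu_{-x}$, those signs are independent of $\nu_x$ and $\mu_{b-1}$. When $\nu_x=0$, a uniform active node receives expected weight at most $1/h$. When $\nu_x\neq0$, therefore, the node $\nu_x$ receives expected weight at most $1/h+1/4\le3/4$ on average over $x$. The expected regret per round is at least $\frac12\cdot\frac14\cdot\frac\rho2$. □

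One copy of Hedge (Freund & Schapire, 1997) per leaf has regret $O(\sqrt{mT\log h})$ against ancestor rules. For $T\ge hm$, Theorem 3 shows that matching this up to polylogarithmic factors takes $\tilde\Omega(hm)$ bits.

## 4. A space-efficient weight-allocation algorithm

We now show that randomized algorithms escape these lower bounds when competing with selections in the bounded game. Put $U=NT$. All sizes below are at most polynomial in $U$. "With high probability" means with failure probability at most $U^{-c}$, where $c$ is any prescribed constant. We may therefore take union bounds over polynomially many such events.

We begin with two known tools. The first combines *specialists*, which offer a distribution only in rounds when they are awake (Freund, Schapire, Singer, & Warmuth, 1997). The proof uses the update of Gaillard, Stoltz, and van Erven (2014).

**Lemma 2.** *Suppose that some specialist is awake in each round. The specialists can be combined deterministically so that, at every time, the regret to each one over its $\tau$ awake rounds so far is $\tilde O(\sqrt\tau)$. This takes $\tilde O(1)$ bits for each specialist that has been awake and may be awake again.*

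**Proof:** For each specialist $s$ and each $\eta\in\{2^{-1},\dots,2^{-\lceil\log_2U\rceil}\}$, keep a weight $w_{s,\eta}$, initially $1$. Mix the awake specialists in proportion to $\eta w_{s,\eta}$. If the mixture has loss $\hat\ell$, multiply each awake weight by $1+\eta(\hat\ell-\ell_s)$.

The total weight never changes. Since $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, the regret $R$ to $s$ satisfies $\eta R-\eta^2\tau\le O(\log U)$. Take $\eta$ within a factor $2$ of $\tau^{-1/2}$. Working with $O(\log U)$ significant bits changes the logarithm of each weight, and of their sum, by $O(1)$ in all. □

The second tool is a theorem of Peng and Rubinstein (2023). *For $r$ experts and $v$ rounds, there is a randomized algorithm using $\mathrm{polylog}(rv)$ bits whose regret on any fixed sequence of losses in $[0,1]$ is at most $\sqrt{rv}\,\mathrm{polylog}(rv)$ with probability at least $2/3$.*

We need a version for time intervals. It follows by the covering of Daniely, Gonen, and Shalev-Shwartz (2015); see also Braverman, Garg, Wang, Woodruff, and Zhou (2026).

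**Lemma 3.** *For $r$ experts and any fixed input of at most $v$ rounds, an algorithm using $\tilde O(1)$ bits has, with high probability, regret $\tilde O(\sqrt{rv})$ to every expert on every interval of rounds.*

**Proof:** On each dyadic time interval, run $O(\log U)$ independent copies of the Peng–Rubinstein algorithm. With high probability, every such interval has a copy that meets its bound. Combine the copies by Lemma 2. Only $O(\log^2U)$ of them are alive at once, and every interval is a disjoint union of $O(\log U)$ dyadic ones. □

Now set the tree aside. Suppose that each round begins by announcing one of several *contexts*, and that all contexts share the same experts. For an algorithm or expert $A$, let $L^t(A)$ be the vector whose $j$th coordinate is its loss in context $j$ through round $t$. Let $\|z\|_+$ be the Euclidean norm of the positive part of $z$. It satisfies the triangle inequality.

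A separate copy of Hedge in each context guarantees $\|L^t(A)-L^t(i)\|_+=\tilde O(\sqrt t)$ for every expert $i$. Its memory is the product of the numbers of experts and contexts. We obtain the same guarantee with their sum.

Suppose first that there are $n=2^p\ge2$ experts and $n$ contexts, and that each context occurs at most $v$ times. The algorithm has layers $l=1,\dots,p$. Layer $l$ has $n_l=2^{p-l+1}$ *slots* and produces an allocation $A_l$. We let $A_0$ always follow the first expert, and the final output is $A_p$.

After round $t$, the slots of layer $l$ hold a set $E_l(t)$ of experts. In the next round each slot follows the expert it holds, and an empty slot follows the first expert. An expert keeps its slot for as long as it stays in the layer. The set $E_1(t)$ always contains all experts, and we define $E_{p+1}(t)=\emptyset$. Figure 1 describes a layer. In it, $Q$ is a sufficiently large multiple of $\log^2U$.

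> **Initialize.** Independently for each $r\in\{2,4,\dots,n_l\}$ and each of $Q$ trials:
> - Arrange the slots uniformly at random in a table with $n_l/r$ rows and $r$ columns. Label the columns by strings of $\log_2r$ bits.
> - Let each context draw a row uniformly and independently.
> - For each bit position and each bit value, the context starts a private copy of the algorithm of Lemma 3. Its experts are $A_{l-1}$ and the $r/2$ slots of the row whose labels have that value in that position.
>
> **In a round with context $j$:**
> - *Allocate.* Run the copies owned by $j$. Combine them and $A_{l-1}$ by a private instance of Lemma 2. The result is $A_l$.
> - *Vote.* For each $r$ and each trial, $j$ has one standing vote for a slot in its row. After seeing the losses, reset this vote. In each position, the chosen label has the bit whose copy has the smaller cumulative loss, with ties going to $0$.
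> - *Promote.* If $l<p$, let $E_{l+1}$ consist of the experts in the updated $E_l$ whose slots have more than $\theta_l=2npQ/n_l$ votes.

*Figure 1.* Layer $l$ of the voting algorithm. Votes and promotions are also computed once before the first round.

A layer has at most $npQ$ votes. Fewer than $n_l/2$ experts are therefore promoted at any time, and they fit in the next layer. The tables are shared by all contexts, and each context owns $\tilde O(1)$ copies. The total memory is $\tilde O(n)$.

The idea of the analysis is as follows. If a random group of slots often does nearly as well as slot $s$ in some context, then that context loses little to $s$. Otherwise $s$ stands out whenever it is sampled there, and it receives the vote.

**Lemma 4.** *On any fixed input, with high probability, $\|L^t(A_p)-L^t(i)\|_+=\tilde O(\sqrt{nv})$ for all experts $i$ and all times $t$.*

**Proof:** We first analyze one layer $l$. Condition on the coins of the lower layers. The contents of the slots and the losses of $A_{l-1}$ are then fixed sequences, so Lemma 3 applies.

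Fix a slot $s$ and times $t'\le t$. Let $V$ be the loss vector of the strategy that follows $A_{l-1}$ through round $t'$, and slot $s$ in rounds $t'+1,\dots,t$. We claim that, with high probability, if $l=p$ or $s$ has at most $\theta_l$ votes after round $t$, then
$$\|L^t(A_l)-V\|_+=\tilde O(\sqrt{nv}).\tag{2}$$

Apply Lemma 3 to the two time intervals. With high probability, any copy at scale $r$ in context $j$ that contains $s$ has loss at most $V_j+\gamma\sqrt{rv}$ through round $t$, where $\gamma=\tilde O(1)$. Call any copy at scale $r$ in context $j$ *good* if it meets this bound, whether or not it contains $s$.

Call $j$ *$r$-hard* if a copy run on $A_{l-1}$ and a uniformly random list of $r/2$ distinct slots is good with probability less than $1/(8p)$. This property does not depend on the coins of layer $l$. No context is $n_l$-hard, because a random half of the slots contains $s$ with probability $1/2$.

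Let $r(j)$ be the least scale at which $j$ is not hard. The $Q$ trials are independent, so with high probability $j$ owns a good copy at that scale. By Lemma 2,
$$L^t_j(A_l)-V_j\le\tilde O\big(\sqrt{r(j)\,v}\big).\tag{3}$$
If $l=p$, then $r(j)=2$ for all $j$, and (2) follows. For the other layers we must bound the number of hard contexts.

Let $H_r$ be the set of $r$-hard contexts, and fix a trial at scale $r$. For $j\in H_r$, let $f_j$ be the probability that $j$ does not vote for $s$ after round $t$, given the table and given that $j$ draws the row of $s$. Thus $f_j$ is a function of the table.

For each bit position, one of the two copies in that row omits $s$. Over the random table, its slots form a uniformly random list conditioned on omitting $s$. This conditioning event has probability at least $1/2$, so the copy is good with probability at most $1/(4p)$. There are at most $p$ positions. If every copy containing $s$ is good and every copy omitting $s$ is not, then $j$ votes for $s$. Allowing for the small failure probability in Lemma 3, we obtain $\mathbb Ef_j\le1/3$.

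By Markov's inequality, a table satisfies $\sum_{j\in H_r}f_j\le\frac23|H_r|$ with probability at least $1/2$. With high probability, at least one of the $Q$ tables does so. Given the tables, the contexts vote independently, and in such a trial the expected number of votes for $s$ is at least
$$\lambda=\frac{r|H_r|}{3n_l}.$$
If $\lambda>2\theta_l$, then $\lambda\ge Q$, and Chernoff's bound shows that $s$ has more than $\theta_l$ votes with high probability. Outside the failure events, therefore, if $s$ has at most $\theta_l$ votes then
$$|H_r|\le12npQ/r\qquad\text{for every }r.$$
A context with $r(j)>2$ is hard at scale $r(j)/2$. Hence
$$\sum_jr(j)\le2n+\sum_r2r|H_r|\le2n+24np^2Q=\tilde O(n).$$
Together with (3), this proves (2).

By a union bound, the claim holds for all $l,s,t',t$ at once. Choose $\Gamma=\tilde O(\sqrt{nv})$ so that $\Gamma-1$ bounds the right side of (2). By Lemma 2, we may also take $\Gamma\ge\|L^t(A_l)-L^t(A_{l-1})\|_+$ for all $l$ and $t$. We prove by induction on $l$ that, for all $i$ and $t$,
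$$i\notin E_{l+1}(t)\quad\Longrightarrow\quad\|L^t(A_l)-L^t(i)\|_+\le l\,\Gamma.\tag{4}$$

For $l=0$ this is vacuous. Let $l\ge1$ and $i\notin E_{l+1}(t)$. If also $i\notin E_l(t)$, then (4) follows from the induction hypothesis and the triangle inequality.

Otherwise, let $t'\ge0$ be the least time such that $i$ belongs to all of $E_l(t'),\dots,E_l(t)$. Throughout this period $i$ holds a single slot $s$. Since $i\notin E_{l+1}(t)$, the bound (2) applies to $s,t',t$. Moreover,
$$V-L^t(i)=L^{t'}(A_{l-1})-L^{t'}(i).$$
If $t'=0$, this vector is zero. If $t'>0$, then $i\notin E_l(t'-1)$. The induction hypothesis at time $t'-1$, plus one more round, gives $\|V-L^t(i)\|_+\le(l-1)\Gamma+1$. Adding (2) proves (4).

The lemma is the case $l=p$. □

We next remove the restrictions on the numbers of experts, contexts and visits.

**Lemma 5.** *For $n$ experts and $q$ contexts there is an algorithm $A$ using $\tilde O(n+q)$ bits with the following property. On any fixed input of unknown length $\tau\le T$, with high probability, every expert $i$ satisfies $\|L^\tau(A)-L^\tau(i)\|_+=\tilde O(\sqrt\tau)$.*

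**Proof:** Round $q$ up to a power of two. Restart at rounds $1,2,4,\dots$. The phase beginning at round $\tau_0\le\tau$ has at most $\tau_0$ rounds.

Within this phase, for each power of two $v\le\tau_0$, call visits $v,\dots,2v-1$ to a context a *piece of class $v$*. There are at most $\min\{q,\tau_0/v\}$ such pieces. Number them in order of appearance, and put $q_v=2\min\{q,\tau_0/v\}$.

Cover the experts by $\lceil n/q_v\rceil$ groups of size $q_v$, repeating experts if necessary. For each group, run the voting algorithm with the pieces of class $v$ as its contexts. Within each piece, combine the groups by Lemma 2. This takes $\tilde O(q_v\lceil n/q_v\rceil)=\tilde O(n+q)$ bits.

By Lemmas 2 and 4, the vector of regrets to any expert over these pieces has $\|\cdot\|_+$ at most $\tilde O(\sqrt{q_vv})=\tilde O(\sqrt\tau)$. Each context has at most one piece for each phase and class. The triangle inequality over the $O(\log^2U)$ phases and classes completes the proof. □

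We return to the template tree and use the standard segment-tree decomposition. Number the leaves from left to right, so that the leaves below any node form an interval. Every interval is the disjoint union of its $O(\log N)$ maximal dyadic subintervals.

For a dyadic interval $I$, let $C_I$ be the set of nodes whose leaf interval has $I$ as a maximal dyadic subinterval. Every node of $C_I$ lies on the path to every leaf of $I$, and $\sum_I|C_I|=O(N\log N)$.

For each $I$ with $C_I\ne\emptyset$ and each power of two $a\le|I|$, run an instance $A_{I,a}$ of Lemma 5 on the rounds with $x^t\in I$. Its experts are the nodes of $C_I$, and its contexts are the dyadic subintervals of $I$ of length $a$. For each dyadic $J\subseteq I$, create a specialist $(I,J)$ that is awake when $x^t\in J$ and follows $A_{I,|J|}$. Our weight-allocation algorithm combines these specialists by Lemma 2.

**Theorem 4.** *In the bounded game on any template tree, this algorithm uses $\tilde O(N)$ bits. On any input fixed in advance, with high probability, its regret is $\tilde O(\sqrt{|S|\,T})$ simultaneously against all selections $S$.*

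**Proof:** The memory is $\sum_{I,a}\tilde O(|C_I|+|I|/a)=\tilde O(N)$, including the weights of the specialists.

Let $T_I$ be the number of rounds with $x^t\in I$. With high probability, the guarantee of Lemma 5 holds for all the instances. Assume that it does, and fix a selection $S$ with $k$ nodes.

The endpoints of the leaf intervals of these $k$ nodes cut the leaves into at most $2k$ intervals, and $S(x)$ is constant on each. Refine them to a partition $\mathcal J$ into $O(k\log N)$ dyadic intervals.

Suppose that $S$ follows the node $u$ on $J\in\mathcal J$. Then $J$ lies in a unique maximal dyadic subinterval $I$ of the leaf interval of $u$, and $u\in C_I$. Assign $J$ to the instance $A_{I,|J|}$. All nodes of $C_I$ lie on the paths to the leaves of $J$, so $u$ must be the deepest node of $S\cap C_I$. Thus *$S$ follows the same expert on all intervals assigned to one instance.*

Let $s_{I,a}$ be the number of intervals assigned to $A_{I,a}$. By Lemma 5 and the Cauchy–Schwarz inequality, the total regret of this instance to $S$ on those intervals is $\tilde O(\sqrt{s_{I,a}T_I})$. By Lemma 2, our algorithm loses a further $\tilde O(\sqrt{T_J})$ on each $J$. Up to polylogarithmic factors, its regret is at most
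$$\sum_{J\in\mathcal J}\sqrt{T_J}+\sum_{I,a}\sqrt{s_{I,a}T_I}\ \le\ \sqrt{|\mathcal J|\,T}+\Big(|\mathcal J|\sum_{I,a}T_I\Big)^{1/2}.$$
Each round is counted $O(\log^2N)$ times in the last sum, so the bound is $\tilde O(\sqrt{kT})$. □

## 5. Conclusions

Passing from node-based to edge-based prunings costs essentially no space. The next step, to arbitrary selections of nodes, can cost a factor of the depth for every deterministic method. By Theorem 1 and the Appendix, the memory such methods need on any given tree is the total depth of its leaves, up to logarithmic terms. Randomization removes this cost for bounded losses on inputs fixed in advance. It does not remove it for regret $\tilde O(|S|)$ under the logarithmic loss, or for unrestricted ancestor rules.

Three questions remain open. First, the regret in Theorem 4 depends on $T$, whereas the bound of Pereira and Singer depends on the loss of the competing pruning. We do not know whether $\tilde O(N)$ bits allow such a bound against selections. Second, Theorem 2 does not exclude a randomized algorithm with $\tilde O(N)$ bits whose logarithmic regret is proportional to the size of the smallest pruning containing $S$. Third, our lower bounds choose the node predictors freely, and do not cover the special case of predictors estimated from counts.

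## Appendix: On the mixture of all selections

Keep each node other than the root independently with probability $1/N$. A selection with $k$ nodes then has prior weight at least $N^{-k}/e$. The standard bounds for exponential weights give regret at most $k\ln N+1$ in the logarithmic game. In the bounded game with learning rate $\eta$, they give $(k\ln N+1)/\eta+\eta T/8$. Combining $O(\log T)$ rates by Lemma 2 gives $\tilde O(\sqrt{kT})$ for all $k$.

Let $L_{u,x}$ be the cumulative loss of node $u$ on leaf $x$. The loss of $S$ is $\sum_xL_{S(x),x}$, so these $\Lambda+m$ numbers determine all the mixture weights. In the logarithmic game, first mix each node's prediction with the uniform distribution, giving the latter weight $1/(2T)$. In both games, round the losses to multiples of $T^{-3}$. These changes add $O(1)$ to the regret and leave $O(\log U)$ bits per number. Hence $\tilde O(\Lambda)$ bits suffice.

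For edge-based prunings, the recursive prior that keeps each edge with probability $1/N$ gives the same regret bounds. There, as Pereira and Singer showed, one cumulative loss per edge and one per leaf determine the weights, so $\tilde O(N)$ bits suffice.

## References

Bar-Yossef, Z., Jayram, T. S., Kumar, R., & Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, *68*(4), 702–732.

Braverman, V., Garg, S., Wang, C., Woodruff, D. P., & Zhou, S. (2026). Online learning with limited information in the sliding window model. *Proceedings of SODA*.

Daniely, A., Gonen, A., & Shalev-Shwartz, S. (2015). Strongly adaptive online learning. *Proceedings of ICML*.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, *55*(1), 119–139.

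Freund, Y., Schapire, R. E., Singer, Y., & Warmuth, M. K. (1997). Using and combining predictors that specialize. *Proceedings of STOC*.

Gaillard, P., Stoltz, G., & van Erven, T. (2014). A second-order bound with excess losses. *Proceedings of COLT*.

Helmbold, D. P., & Schapire, R. E. (1997). Predicting nearly as well as the best pruning of a decision tree. *Machine Learning*, *27*(1), 51–68.

Kleinberg, R., Niculescu-Mizil, A., & Sharma, Y. (2010). Regret bounds for sleeping experts and bandits. *Machine Learning*, *80*, 245–272.

Peng, B., & Rubinstein, A. (2023). Near optimal memory-regret tradeoff for online learning. *Proceedings of FOCS*.

Peng, B., & Zhang, F. (2023). Online prediction in sub-linear space. *Proceedings of SODA*.

Pereira, F. C., & Singer, Y. (1999). An efficient extension to mixture techniques for prediction and decision trees. *Machine Learning*, *36*, 183–199.

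Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *Advances in Neural Information Processing Systems 27*.

Srinivas, V., Woodruff, D. P., Xu, Z., & Zhou, S. (2022). Memory bounds for the experts problem. *Proceedings of STOC*.

Willems, F. M. J., Shtarkov, Y. M., & Tjalkens, T. J. (1995). The context tree weighting method: Basic properties. *IEEE Transactions on Information Theory*, *41*(3), 653–664.

Woodruff, D. P., Zhang, F., & Zhou, S. (2023). On robust streaming for learning with experts: Algorithms and lower bounds. *Advances in Neural Information Processing Systems 36*.

*Note.* The device in Figure 1 of identifying an outstanding item one bit at a time is borrowed from group testing for data streams: Cormode, G., & Muthukrishnan, S. (2005). What's hot and what's not: Tracking most frequent items dynamically. *ACM Transactions on Database Systems*, *30*(1), 249–278.
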